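# The Capacity of Second-Order Provable Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A curvature-based certificate proves that a prediction is robust by using an upper bound on the Hessian of the network. Singla and Feizi (2020) compute such a bound $K$ from the weights and train with it as a regularizer. We ask how much a network with small $K$ can express when its depth, width and weights are unrestricted. First, we show that on $n$ points of the unit ball of $\mathbb R^D$, the nonlinear part of such a network has Rademacher complexity $O(K\sqrt{D/n}\log^2 n)$. Certified training accuracy therefore bounds test accuracy, with no dependence on the size or norms of the network. Second, we show that on random data with random labels, the largest certifiable radius is $(D/n)^{1/4}$ up to logarithmic factors, and that two layers attain it. This limit remains if the products of spectral norms in $K$ are replaced by exact Jacobians. It comes from the entrywise bound on the backward pass: without that relaxation, three layers reach radius $\Omega(\log^{-3/2}n)$.

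## 1. Introduction

A provable defense trains a network so that a particular certificate succeeds on it. Its reach is therefore limited by the class of networks that the certificate accepts, which can be much smaller than the class of robust networks.

Singla and Feizi (2020) certify $\ell_2$ robustness from a global curvature bound $K$. They observe that $K$ is very loose on ordinary deep networks, and within a small factor of the measured curvature after it is penalized in training. They attribute the looseness to a product of spectral norms, and they name larger networks and tighter bounds as future directions.

In this work, we ask what is given up when $K$ is made small, and whether a larger network can recover it. Small curvature by itself gives up little. A sum of smooth bumps with constant curvature fits arbitrary labels on exponentially many well-separated points. We show that small *certified* curvature is far more restrictive, at every depth and width. Table 1 summarizes the results.

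**Table 1.** Three curvature bounds, defined in Section 3, and the best radius they certify on $n$ random points of the sphere with random labels, for $D\le n\le e^{cD}$.

| Bound | Forward Jacobians | Backward Jacobians | Best radius over all networks |
|---|---|---|---|
| $K$ | product of spectral norms | product of absolute weights | $\tilde\Theta((D/n)^{1/4})$, attained at depth 2 |
| $K_B$ | exact | product of absolute weights | $\tilde\Theta((D/n)^{1/4})$, attained at depth 2 |
| $K_F$ | product of spectral norms | exact supremum | $\Omega(\log^{-3/2}n)$ at depth 3 |

Our contributions are these:

- We bound the capacity of all networks with a given curvature bound, whatever their depth, width, weights and biases (Theorem 1).
- We deduce that curvature certificates on the training set guarantee generalization (Theorem 2).
- We give a two-layer construction that matches the resulting limit on the radius up to logarithms (Theorem 3 and Corollary 1).
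- We identify the relaxation that causes the limit. Removing it can improve the best radius by a factor exponential in $D$ (Theorem 4).

## 2. Related work

**Limits of certificates.** Huster et al. (2018) and Anil et al. (2019) study what networks can express when a product of layer norms is small, which is the first-order version of our question. Entesari et al. (2024) and Entesari and Fazlyab (2026) develop other curvature and Taylor bounds. We know of no earlier determination of the capacity of curvature-certified networks.

**Generalization.** The bounds of Golowich et al. (2018) and Sellke (2023) scale with a product of Frobenius norms. Vardi et al. (2022) show that spectral norms suffice for certain smooth activations, and Nakhleh and Nowak (2026) bound deep variation spaces with mild growth in depth. These results do not apply here, because $K$ does not control such norms. Multiplying the first layer by $\varepsilon$ and the last by $\varepsilon^{-2}$ leaves $K$ unchanged, while every product of layer norms grows by $1/\varepsilon$, as does the sum over input-output paths.

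**Laws of robustness.** Bubeck and Sellke (2021) bound the Lipschitz constant of an interpolant from below, by a quantity that decreases with the number of parameters. Our limit does not improve with more parameters. Husain and Balle (2021) derive laws of robustness from Rademacher bounds, a route we also take. Bubeck et al. (2020) approximately memorize polynomially many points with two-layer ReLU networks of nearly minimal total weight. That is the closest precedent for Theorem 3.

**Techniques.** We use sup-norm covers of linear functions (Zhang, 2002), which Srebro et al. (2010) combined with smoothness. We also use the Gaussian shift formula and the additivity of Lorentz norms on similarly ordered vectors. The constructions use random Fourier features (Rahimi and Recht, 2007) and a polynomial substitute for a Riesz product.

## 3. Notation

A network with $L\ge2$ layers computes
$$a^{(0)}=x,\qquad z^{(I)}=W^{(I)}a^{(I-1)}+b^{(I)},\qquad a^{(I)}=\sigma(z^{(I)}).$$
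The output $f=z^{(L)}$ is a scalar, such as a difference of two logits. We assume $\sigma\in C^2$, $0<\sigma'\le g$ and $|\sigma''|\le h$. This covers softplus, sigmoid and tanh.

We write $\|\cdot\|$ for the Euclidean and operator norms. Data points $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^D$, labels are $y_i\in\{\pm1\}$, and $n\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Curvature bounds.** Let $B^{(I)}=\partial z^{(I)}/\partial x$ and $F^{(I)}=\partial f/\partial a^{(I)}$. Singla and Feizi (2020, Lemma 1 and Theorem 4) show that
$$\nabla^2f=\sum_{I=1}^{L-1}(B^{(I)})^T\operatorname{diag}\big(F^{(I)}\odot\sigma''(z^{(I)})\big)B^{(I)},$$
and they relax the two kinds of factors by
$$\|B^{(I)}\|\le r^{(I)}:=g^{I-1}\prod_{J\le I}\|W^{(J)}\|,\qquad |F^{(I)}|\le S^{(I)}:=g^{L-1-I}|W^{(L)}|\cdots|W^{(I+1)}|.$$
Absolute values are entrywise. Using both relaxations gives their bound $K$. Using only one gives two smaller bounds:
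$$K=h\sum_I (r^{(I)})^2\|S^{(I)}\|_\infty,$$
$$K_B=h\sup_x\Big\|\sum_I(B^{(I)})^T\operatorname{diag}(S^{(I)})B^{(I)}\Big\|,\qquad K_F=h\sum_I(r^{(I)})^2\sup_x\|F^{(I)}\|_\infty .$$
Both $K_B$ and $K_F$ lie between $\sup_x\|\nabla^2f\|$ and $K$.

**Certified radius.** For a positive $\kappa\ge\sup_x\|\nabla^2f\|$, define $R_\kappa(x,y)\ge0$ by the dual value
$$\tfrac12R_\kappa(x,y)^2=\sup_{0\le\eta\le1/\kappa}\ \inf_{x'}\Big[\tfrac12\|x'-x\|^2+\eta\, yf(x')\Big].$$
By weak duality, $R_\kappa$ is a lower bound on the distance to the decision boundary. It is nonincreasing in $\kappa$. Singla and Feizi report $\|x'-x\|$ at the saddle point, which is at most $R_\kappa$ because $\eta yf(x')\ge0$ there. We use two facts:
$$R_\kappa(x,y)\ge\rho>0\ \Longrightarrow\ yf(x)\ge\kappa\rho^2/2,\tag{1}$$
$$yf(x)\ge1\ \text{ and }\ \|\nabla f(x)\|^2\le\kappa\ \Longrightarrow\ R_\kappa(x,y)\ge(2\kappa)^{-1/2}.\tag{2}$$
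For (1), take $x'=x$. For (2), take $\eta=1/(2\kappa)$ and put $t=\|x'-x\|$. By Taylor's theorem the bracket is at least $t^2/4-\eta\sqrt\kappa\,t+\eta\ge1/(4\kappa)$.

Finally, $\bar\phi(x)=\phi(x)-\phi(0)-\nabla\phi(0)^Tx$ denotes the nonlinear part of a function $\phi$.

## 4. Using the curvature bound to control capacity

A curvature bound says nothing about the affine part of $f$. Our main theorem shows that it controls the rest.

**Theorem 1.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For all points $x_1,\dots,x_n$ in the unit ball and all $\kappa>0$,*
$$\mathbb E\sup_{f:\,K_B\le\kappa}\ \frac1n\sum_{i=1}^n\epsilon_i\bar f(x_i)\le C\kappa\sqrt{\frac Dn}\,\log^2n .$$
*The supremum ranges over networks of all depths and widths.*

We outline the argument here and give the proof in Appendix A. We split each neuron into $O(\log n)$ steps, each of which preserves the order of the data within the parts of a simple partition. A Gaussian shift argument shows that the correlation with noise is bounded by a weighted sum of the lengths of these steps. Smoothness bounds the length of every step except the first. The first step may be long, but it lowers a suitable norm of the signal by exactly its own length. These lengths therefore telescope through the network, and the depth drops out.

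By (1), a certified point has a margin proportional to the curvature bound, so the bound cancels from the resulting guarantee.

**Theorem 2.** *Fix $\rho\in(0,1]$, and draw $n$ labelled points independently from any distribution with inputs in the unit ball. With probability at least $1-\delta$, every network and every positive $\kappa\ge K_B$ satisfy*
$$\Pr[yf(x)\le0]\le\frac{\#\{i:y_if(x_i)<\kappa\rho^2/2\}}n+\frac{C\log^2n}{\rho^2}\sqrt{\frac Dn}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$
*The first term on the right is at most the fraction of training points with $R_\kappa(x_i,y_i)<\rho$.*

The proof is in Appendix B. Suppose now that the labels are uniform and independent of the inputs, so that the left side is at least $1/2$. Put
$$\rho_0=C(D/n)^{1/4}\log n$$
with $C$ large, and assume $\rho_0\le1$. Theorem 2 gives two conclusions with probability at least $1-e^{-n/200}$:

- No network certifies radius $\rho_0$ on more than 60% of the sample.
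- Every network with $y_if(x_i)\ge1$ for all $i$ satisfies
$$K\ge K_B\ge 2/\rho_0^2=c\sqrt{n/D}\,\log^{-2}n.\tag{3}$$

**Remark.** For two layers, Singla and Feizi also use the one-sided bounds $m=\lambda_{\min}(\mathbf N)\le0$ and $M=\lambda_{\max}(\mathbf P)\ge0$ of their Theorem 3. There $h_L\le\sigma''\le h_U$ and
$$\mathbf P-\mathbf N=(h_U-h_L)(W^{(1)})^T\operatorname{diag}(S^{(1)})W^{(1)}.$$
Taking $h=\max(-h_L,h_U)$ gives $K_B\le M-m$. As in (1), certified points of the two classes satisfy $f\ge-m\rho^2/2$ and $f\le-M\rho^2/2$. Thus $f+(M+m)\rho^2/4$ has margin $(M-m)\rho^2/4$ on them, and the limit on random labels holds with $\sqrt2\rho_0$ in place of $\rho_0$.

## 5. Networks with small curvature bounds

In this section $\sigma$ is softplus, sigmoid or tanh.

### 5.1 Two-layer networks

**Theorem 3.** *Let $1\le p\le n$ be an integer. Suppose that $\|\sum_i\nu_ix_i\|\ge\|\nu\|/2$ for every $\nu\in\mathbb Z^n$ with $\|\nu\|_1\le2p+1$. Then for any labels there is a two-layer network with*
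$$y_if(x_i)\ge1\ \text{ and }\ \|\nabla f(x_i)\|\le1\ \text{ for all }i,\qquad K\le C\sqrt{n/p}\,\log^2n .$$

The proof is in Appendix C. The neurons are sampled from a Gaussian law that is reweighted to correlate with the labels and still has a nearly isotropic tail bound.

**Corollary 1.** *Let $D\le n\le e^{cD}$. Draw $x_1,\dots,x_n$ independently and uniformly from the unit sphere, with independent uniform labels. With probability at least $1-Ce^{-cD}$,*
$$c\Big(\frac Dn\Big)^{1/4}\log^{-5/4}n\ \le\ \sup_f\min_iR_K(x_i,y_i)\ \le\ \sup_f\min_iR_{K_B}(x_i,y_i)\ \le\ C\Big(\frac Dn\Big)^{1/4}\log n .$$
*The suprema range over nonconstant networks of all depths and widths. The lower bound is attained with two layers.*

*Proof.* The upper bound was shown above when $\rho_0\le1$. Otherwise it holds as soon as both labels occur, because two unit vectors are at distance at most 2.

For the lower bound we use the restricted isometry theorem for independent columns (Vershynin, 2012, Theorem 5.65). If $D\ge Ck\log(en/k)$, then with probability at least $1-2e^{-cD}$, every $\nu$ with at most $k$ nonzero entries satisfies $\|\sum_i\nu_ix_i\|\ge\|\nu\|/2$. So Theorem 3 applies with $p=\lfloor cD/\log n\rfloor\ge1$. Now apply (2) with $\kappa=C\sqrt{n/D}\log^{5/2}n$. ∎

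### 5.2 Deep networks

Corollary 1 shows that exact forward Jacobians do not improve the rate. An exact bound on the backward pass does, even when the products of spectral norms are kept.

**Theorem 4.** *Suppose $\|x_i-x_j\|\ge1/2$ for all $i\ne j$. For any labels there is a three-layer network such that, for all $i$,*
$$y_if(x_i)\ge1,\qquad K_F\le C\log^3n,\qquad R_{K_F}(x_i,y_i)\ge c\log^{-3/2}n .$$

The proof is in Appendix D. The random data of Corollary 1 satisfy the hypothesis, by the same isometry bound. For $n=\lfloor e^{cD}\rfloor$ and large $D$, this network has global curvature $O(D^3)$. By (3), every network that fits those labels with unit margin has $K_B\ge e^{\Omega(D)}$.

## 6. Conclusion

The curvature bound of Singla and Feizi controls capacity at every network size. This gives certified networks a generalization guarantee, and it prevents depth and width from improving the best certified radius on random labels by more than logarithmic factors. Better Lipschitz estimates do not remove this limit, while a sharper treatment of the backward pass can.

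The results concern global curvature bounds and increasing activations. They do not rule out gains from depth on structured data, and they are not numerically informative at the scale of MNIST. We do not claim that $K_F$ can be computed efficiently. The correct powers of $\log n$ remain open.

# Appendix

## A. Proof of Theorem 1

### A.1 Preliminaries

Replace $\sigma$ by $\sigma/g$, $h$ by $h/g$, and $W^{(I)}$ by $gW^{(I)}$ for $I\ge2$. This preserves every $z^{(I)}$ and $hS^{(I)}$, so we may assume $g=1$.

We index all hidden neurons by $j$ and write $S_j$ for the corresponding entry of $S^{(I)}$. If the output neuron is given weight $S=1$, then
$$S_j=\sum_{l}S_l|W_{lj}|,\qquad K_B=h\sup_x\Big\|\sum_jS_j\nabla z_j(x)\nabla z_j(x)^T\Big\|,\tag{4}$$
where $l$ ranges over the layer after $j$. We identify $\bar z_j$, $\bar a_j$ and $\bar f$ with their vectors of values on the sample. Then $\bar z_l=\sum_jW_{lj}\bar a_j$, and $\bar z_j=0$ in the first layer.

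For $u\in\mathbb R^n$, let
$$\|u\|_\diamond=\int_0^\infty\Big(\sqrt{\#\{i:u_i>s\}}+\sqrt{\#\{i:u_i<-s\}}\Big)ds .$$
The first half of the integral equals $\max_\pi\sum_i(\sqrt i-\sqrt{i-1})(u_{\pi(i)})_+$, and any permutation $\pi$ that sorts $u$ in decreasing order attains this maximum. The second half is the same expression for $-u$. Hence $\|\cdot\|_\diamond$ is a norm, and Cauchy–Schwarz gives
$$\|u\|_\diamond\le\sqrt{2\log(en)}\,\|u\|.\tag{5}$$
Suppose that $\phi(t)$ and $t-\phi(t)$ are nondecreasing and $\phi(0)=0$. Then $u$, $\phi(u)$ and $u-\phi(u)$ have compatible signs and a common sorting permutation, so
$$\|u\|_\diamond=\|\phi(u)\|_\diamond+\|u-\phi(u)\|_\diamond.\tag{6}$$

### A.2 A Gaussian lemma

**Lemma 1.** *Let $U$ and $V$ be finite lists of vectors in $\mathbb R^n$, where every vector of $V$ has norm $R$. Let $u(\xi)$ be the first maximizer of $\langle\xi,\cdot\rangle$ in $U$, and let $v(\xi)$ be the first maximizer of $\langle u(\xi),\cdot\rangle$ in $V$. For $\xi\sim N(0,I)$ and $\lambda>0$,*
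$$\Pr[\langle\xi,v(\xi)\rangle<-\lambda R]\le e^{-\lambda^2/2}.$$

*Proof.* We may assume $R>0$. Put $s=\lambda/R$. We claim that $\xi\mapsto\xi+sv(\xi)$ is injective.

Suppose $\xi+sv=\xi'+sv'$, where $u,v$ and $u',v'$ are the choices made at $\xi$ and $\xi'$. Optimality of $u$ and $u'$ gives
$$0\le\langle\xi-\xi',u-u'\rangle=-s\big(\langle v-v',u\rangle+\langle v'-v,u'\rangle\big).$$
Both inner products on the right are nonnegative, so both vanish. Thus $v$ and $v'$ are both maximizers for $u$, and both are maximizers for $u'$. The rule of taking the first maximizer forces $v=v'$, and then $\xi=\xi'$.

Let $E_v=\{\xi:v(\xi)=v\}$. The sets $E_v+sv$ are disjoint, so
$$\mathbb E\,e^{-s\langle\xi,v(\xi)\rangle-s^2R^2/2}=\sum_v\Pr[\xi\in E_v+sv]\le1 .$$
Markov's inequality completes the proof. ∎

### A.3 Splitting a neuron into steps

Let $\mathcal P$ be a partition of $\{1,\dots,n\}$. Call a pair $(u,u')$ a *$\mathcal P$-step* if the difference $\Delta=u-u'$ satisfies
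$$u'_i\ge u'_{i'}\ \Longrightarrow\ \Delta_i\ge\Delta_{i'}$$
whenever $i$ and $i'$ lie in the same part. In that case $(-u,-u')$ is also a $\mathcal P$-step. Put $\Lambda=\lceil\log_4n\rceil$.

**Lemma 2.** *There are families of partitions $\Pi_0,\dots,\Pi_\Lambda$, depending only on the sample, with the following properties. The family $\Pi_k$ has at most $(2n+1)^{5\cdot4^k}$ members, each with at most $9\cdot4^k$ parts. For any hidden neuron $a=\sigma(z)$ of any network, put $\beta=\|\nabla z(0)\|$ and $t_i=\nabla z(0)^Tx_i$. Then there are vectors*
$$\bar z=u^{(-1)},\ u^{(0)},\ \dots,\ u^{(\Lambda)}=\bar a$$
*whose differences $\Delta^{(k)}=u^{(k-1)}-u^{(k)}$ satisfy:*

*(a) $(u^{(k-1)},u^{(k)})$ is a $\mathcal P$-step for some $\mathcal P\in\Pi_k$;*

*(b) $\|\bar z\|_\diamond=\|u^{(0)}\|_\diamond+\|\Delta^{(0)}\|_\diamond$;*

*(c) $|\Delta^{(k)}_i|\le12\cdot2^{-k}h\beta\,(|t_i|+|\bar z_i|)$ for $k\ge1$.*

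*Proof.* Write $\nabla z(0)=\beta\omega$ with $\|\omega\|=1$.

*Approximating the linear part.* Fix $1\le k<\Lambda$ and start from $w=0$. While some $i$ has $|(\omega-w)^Tx_i|>2^{-k-1}$, add $\pm2^{-k-1}x_i$ to $w$, with the sign of $(\omega-w)^Tx_i$. Each update lowers $\|\omega-w\|^2$ by at least $4^{-k-1}$. So there are at most $4^{k+1}$ updates, and at most $(2n+1)^{4^{k+1}}$ possible outcomes.

Let $\alpha_i^{(k)}$ be $w^Tx_i$ rounded to the nearest multiple of $2^{-k}$, and let $\alpha^{(0)}=0$. Then $|\alpha_i^{(k)}-\omega^Tx_i|\le2^{-k}$, and the entries of $\alpha^{(k)}$ take at most $2^{k+1}+3$ values.

*Partitions.* At level $0$, use a single part. For $1\le k<\Lambda$, group the indices by the pair $(\alpha_i^{(k-1)},\alpha_i^{(k)})$. At level $\Lambda$, use singletons. Let $\Pi_k$ contain all partitions that arise at level $k$. The stated counts follow.

*Steps.* Define intervals
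$$J_{k,i}=\beta\,[\alpha_i^{(k)}-3\cdot2^{-k},\ \alpha_i^{(k)}+3\cdot2^{-k}]\quad(0\le k<\Lambda),\qquad J_{\Lambda,i}=\{t_i\}.$$
They contain $t_i$. They are nested, because $|\alpha_i^{(k)}-\alpha_i^{(k-1)}|\le3\cdot2^{-k}$.

Put $b=z(0)$ and $e(t)=\sigma(b+t)-\sigma(b)-\sigma'(b)t$. For a compact interval $J$, let $\pi_J$ be its point nearest to $0$. Set
$$\Phi_J(v)=e(\pi_J)+\int_0^v\max_{t\in J}\sigma'(b+t+s)\,ds,\qquad u^{(k)}_i=\Phi_{J_{k,i}}(\bar z_i).$$
Then $u_i^{(\Lambda)}=\sigma(b+t_i+\bar z_i)-\sigma(b)-\sigma'(b)t_i=\bar a_i$.

Each $\Phi_J$ is strictly increasing. The function $v-\Phi_J(v)$ is nondecreasing, and so is $\Phi_J-\Phi_{J'}$ when $J'\subseteq J$. The intervals used in step $k$ are constant on each part of its partition. This proves (a).

The interval $J_{0,i}=[-3\beta,3\beta]$ does not depend on $i$ and contains $0$. Hence $\Phi_{J_{0,i}}(0)=0$, and (6) gives (b).

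If $t_i\in J'\subseteq J$, then $|\pi_J|,|\pi_{J'}|\le|t_i|$. Since $|e'(t)|\le h|t|$ and $\sigma'$ is $h$-Lipschitz,
$$|\Phi_J(v)-\Phi_{J'}(v)|\le h\,|J|\,(|t_i|+|v|).$$
The length of $J_{k-1,i}$ is $12\cdot2^{-k}\beta$, which gives (c). ∎

### A.4 Completing the proof

Fix finitely many networks with $K_B\le\kappa$. Their *signals* are the vectors $u_j^{(k)}$ of Lemma 2 and the outputs $\bar f$. Assign each signal a cost by
$$\operatorname{cost}(\bar z_l)=\sum_j|W_{lj}|\operatorname{cost}(\bar a_j),\qquad \operatorname{cost}(u_j^{(k)})=\operatorname{cost}(u_j^{(k-1)})+2^k\|\Delta_j^{(k)}\|_\diamond .$$
First-layer preactivations have cost zero, and $\bar f$ is treated as a preactivation. By induction, a signal of cost zero is the zero vector.

**(a) Costs bound correlations.** Let $\lambda^2=30\log(2n+1)+2\log(1/\delta)$ with $0<\delta<1$. We show that, with probability at least $1-\delta$ over $\xi\sim N(0,I)$,
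$$|\langle\xi,u\rangle|\le\lambda\operatorname{cost}(u)\quad\text{for every signal }u.\tag{7}$$

Let $U$ list the vectors $\pm u/\operatorname{cost}(u)$ for the signals of positive cost, in the order in which they are computed. We may assume that $U$ is nonempty.

Fix $k$, a partition $\mathcal P\in\Pi_k$, and a count for each part. Let $V$ list the indicators $1_A$ of the sets $A$ that have these counts. Apply Lemma 1 to $V$ and to $-V$, with parameter $2^k\lambda$. There are at most $2(2n+1)^{14\cdot4^k}$ such lists at level $k$. The total failure probability is at most
$$\sum_k2(2n+1)^{14\cdot4^k}e^{-4^k\lambda^2/2}\le\delta .$$
Assume that no failure occurs.

Suppose that $\mu=\max_{u\in U}\langle\xi,u\rangle>\lambda$. Write the first maximizer as $u'/\operatorname{cost}(u')$, absorbing its sign into $u'$. Every earlier signal $u$ of positive cost satisfies $|\langle\xi,u\rangle|<\mu\operatorname{cost}(u)$. If $u'$ were a preactivation, the triangle inequality would give the same strict inequality for $u'$. So $u'$ comes from a $\mathcal P$-step $(u,u')$ at some level $k$.

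Put $\Delta=u-u'$ and $A=\{i:\Delta_i>s\}$. Within each part, the entries of $u'$ on $A$ are strictly larger than those outside $A$. Thus $1_A$ is the unique maximizer of $\langle u',\cdot\rangle$ in its list $V$, and therefore
$$\langle\xi,1_A\rangle\ge-2^k\lambda\sqrt{|A|}.$$
In the same way, $\langle\xi,-1_{A'}\rangle\ge-2^k\lambda\sqrt{|A'|}$ for $A'=\{i:\Delta_i<-s\}$. Integrating over $s>0$ gives $\langle\xi,\Delta\rangle\ge-2^k\lambda\|\Delta\|_\diamond$. Hence
$$\langle\xi,u'\rangle\le\langle\xi,u\rangle+\lambda\big(\operatorname{cost}(u')-\operatorname{cost}(u)\big)<\mu\operatorname{cost}(u').$$
The last inequality is strict by the choice of $u'$ if $\operatorname{cost}(u)>0$, and because $\lambda<\mu$ otherwise. This contradiction proves (7).

**(b) The first steps telescope.** By (4),
$$\operatorname{cost}(\bar f)=\sum_jS_j\sum_{k=0}^\Lambda2^k\|\Delta_j^{(k)}\|_\diamond .$$
Lemma 2(b) and the triangle inequality give
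$$\|\Delta_j^{(0)}\|_\diamond\le\|\bar z_j\|_\diamond-\|\bar a_j\|_\diamond+\sum_{k\ge1}\|\Delta_j^{(k)}\|_\diamond .$$
Again by (4), the sum of $S_l\|\bar z_l\|_\diamond$ over a layer is at most the sum of $S_j\|\bar a_j\|_\diamond$ over the preceding layer. Since $\bar z=0$ in the first layer, we get $\sum_jS_j(\|\bar z_j\|_\diamond-\|\bar a_j\|_\diamond)\le0$.

Let $\beta_j$ and $t_{j,i}$ be the quantities of Lemma 2 for neuron $j$, and put $q_{j,i}=|t_{j,i}|+|\bar z_{j,i}|$. Using (5) and Lemma 2(c), we obtain
$$\operatorname{cost}(\bar f)\le\sum_jS_j\sum_{k=1}^\Lambda(2^k+1)\|\Delta_j^{(k)}\|_\diamond\le C\log^{3/2}n\cdot h\sum_jS_j\beta_j\|q_j\|.\tag{8}$$

**(c) Curvature bounds the remaining sum.** Taking the trace in (4) at $x=0$ gives $h\sum_jS_j\beta_j^2\le D\kappa$. For each $i$, (4) also gives
$$h\sum_jS_jt_{j,i}^2\le\kappa,\qquad h\sum_jS_j\big(z_j(x_i)-z_j(0)\big)^2\le\int_0^1h\sum_jS_j\big(\nabla z_j(sx_i)^Tx_i\big)^2ds\le\kappa .$$
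Since $q_{j,i}\le2|t_{j,i}|+|z_j(x_i)-z_j(0)|$, it follows that $h\sum_jS_j\|q_j\|^2\le9n\kappa$. By Cauchy–Schwarz and (8),
$$\operatorname{cost}(\bar f)\le C\kappa\sqrt{nD}\log^{3/2}n.$$

Integrating the tail bound (7) gives $\mathbb E\max_f|\langle\xi,\bar f\rangle|\le C\kappa\sqrt{nD}\log^2n$ for every finite collection of networks. The set of all vectors $\bar f$ with $K_B\le\kappa$ has a countable dense subset, so monotone convergence extends the bound to the whole class. Finally, write $\xi_i=\epsilon_i|\xi_i|$. By Jensen's inequality, the Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian average. ∎

## B. Proof of Theorem 2

Scaling the last layer scales $f$ and $K_B$ by the same factor. It therefore suffices to treat $\kappa=2/\rho^2$, for which the required margin is $1$.

Let $\ell(t)=\min\{1,(1-t)_+\}$, and let $\mathfrak R$ denote Rademacher complexity. We use three standard facts (Bartlett and Mendelson, 2002; Mohri et al., 2018):

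- For a class with values in $[0,1]$, with probability at least $1-\delta$, every expectation exceeds its sample mean by at most $2\mathfrak R+\sqrt{\log(1/\delta)/(2n)}$.
- Composition with a 1-Lipschitz function does not increase $\mathfrak R$.
- Halfspaces in $\mathbb R^D$ have $\mathfrak R\le C\sqrt{D/n}$.

On the unit ball, $|\bar f|\le\kappa/2=\rho^{-2}$. Let $\phi$ be the affine function $f-\bar f$ clipped to $[-A,A]$, where $A=1+\rho^{-2}$. Then $\ell(yf)=\ell(y(\phi+\bar f))$.

Clipping $t$ to $[-A,A]$ gives $\frac12\int_{-A}^A\operatorname{sign}(t-s)\,ds$. Hence the functions $\phi$ have $\mathfrak R\le CA\sqrt{D/n}$. Adding the bound of Theorem 1 shows that the loss class has $\mathfrak R\le C\rho^{-2}\sqrt{D/n}\log^2n$.

The inequality now follows from $1\{t\le0\}\le\ell(t)\le1\{t<1\}$. The last assertion of the theorem is (1). ∎

## C. Proof of Theorem 3

In this appendix and the next, $s^2=C_0\log n$ and $T=C_1\log n$. We first choose the constant $C_0\ge80$ sufficiently large, and then $C_1$. The vector $w$ has law $N(0,s^2I)$.

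**(a) Waves from neurons.** Let $\tau(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$. This is the convolution of $\sigma''$ with $(1-|t|)_+$, so $|\tau(t)|+|\tau'(t)|\le Ce^{-|t|}$.

Write $\hat\phi(\omega)=\int\phi(t)e^{-\mathrm i\omega t}dt$. For softplus, sigmoid and tanh, the transforms of $\sigma''$ are, respectively,
$$\frac{\pi\omega}{\sinh\pi\omega},\qquad\frac{\mathrm i\pi\omega^2}{\sinh\pi\omega},\qquad\frac{\mathrm i\pi\omega^2}{\sinh(\pi\omega/2)}.$$
The transform of $(1-|t|)_+$ is $(2-2\cos\omega)/\omega^2$. Hence $\hat\tau$ is integrable and $\hat\tau(1)\ne0$. Define
$$\psi(t)=\frac1{\hat\tau(1)}\int_{-T}^T\tau(t-b)e^{\mathrm ib}\,db .$$
The same expression integrated over $\mathbb R$ equals $e^{\mathrm it}$, so
$$|\psi(t)-e^{\mathrm it}|+|\psi'(t)-\mathrm ie^{\mathrm it}|\le Ce^{|t|-T}.\tag{9}$$

**(b) A density correlated with the labels.** Let $\theta$ be uniform on $[0,2\pi]^n$. Put $Z=\sum_iy_i\cos\theta_i$ and $\mu_k=\mathbb EZ^k$. Define
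$$\gamma=\sqrt{\mu_{2p}/\mu_{2p-2}},\qquad P(\theta)=\frac{Z^{2p-2}(Z+\gamma)^2}{2\mu_{2p}} .$$
The odd moments of $Z$ vanish. Hence $P\ge0$, $\mathbb EP=1$ and $\mathbb E[PZ]=\gamma$. By symmetry, $\mathbb E[Pe^{\mathrm i\theta_j}]=y_j\gamma/n$.

Every term in the expansion of $\mu_{2p}$ is nonnegative. Keeping those in which $p$ distinct indices each appear twice gives
$$\mu_{2p}\ge\binom np(2p)!\,4^{-p}\ge(np/e^2)^p .$$
Since $\mu_{2p-2}\le\mu_{2p}^{1-1/p}$, we conclude that $\gamma\ge\sqrt{np}/e$.

**(c) Transfer to the data.** Write $P=\sum_{\|\nu\|_1\le2p}P_\nu e^{\mathrm i\nu^T\theta}$. Because $P$ is a probability density, $P_0=1$ and $|P_\nu|\le1$. Let $Q(w)=P(w^Tx_1,\dots,w^Tx_n)$ and $x_\nu=\sum_i\nu_ix_i$.

For $\|\nu\|_1\le2p+1$, the hypothesis gives $\|x_\nu\|^2\ge\|\nu\|_1/4$. At most $(2n)^k$ integer vectors have $\|\nu\|_1=k$. Therefore
$$\sum_{0<\|\nu\|_1\le2p+1}\|\nu\|_1\,e^{-s^2\|x_\nu\|^2/2}\le\varepsilon:=3n^{1-C_0/8}.$$
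We expand $Q$ and use the Gaussian identities
$$\big|\mathbb Ee^{w^T(v+\mathrm ix)}\big|=e^{s^2(\|v\|^2-\|x\|^2)/2},\qquad \mathbb E[we^{\mathrm iw^Tx}]=\mathrm is^2x\,e^{-s^2\|x\|^2/2}.$$
For every $j$ and every $v\in\mathbb R^D$, they give
$$\Big|\mathbb E[Qe^{\mathrm iw^Tx_j}]-\frac{y_j\gamma}n\Big|\le\varepsilon,\qquad\big\|\mathbb E[Qwe^{\mathrm iw^Tx_j}]\big\|\le s^2\varepsilon,\qquad\mathbb E[Qe^{w^Tv}]\le2e^{s^2\|v\|^2/2}.\tag{10}$$
They also give $|\mathbb EQ-1|\le\varepsilon$. The last inequality in (10) with $\|v\|=1/s$, together with $t^2\le e^t+e^{-t}$, yields $\|\mathbb E[Qww^T]\|\le7s^2$.

Set
$$f_\infty(x)=\frac{2n}\gamma\operatorname{Re}\mathbb E[Q(w)\psi(w^Tx)].$$
By (9), (10) and Cauchy–Schwarz, both $|f_\infty(x_j)-2y_j|$ and $\|\nabla f_\infty(x_j)\|$ are at most $C\sqrt n\,(s^2\varepsilon+se^{s^2-T})$. Our choice of $C_0$ and $C_1$ makes this at most $1/2$.

**(d) Sampling.** Draw $w_1,\dots,w_N$ from the Gaussian law reweighted by $Q/\mathbb EQ$, and $b_1,\dots,b_N$ uniformly from $[-T,T]$, all independently. Let
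$$f(x)=\frac1N\sum_{l=1}^N\frac{4nT\,\mathbb EQ}{\gamma}\operatorname{Re}\Big(\frac{e^{\mathrm ib_l}}{\hat\tau(1)}\Big)\tau(w_l^Tx-b_l).$$
This is a two-layer network with $3N$ hidden neurons and $\|W^{(2)}\|_\infty\le CnT/(\gamma N)$.

By the law of large numbers, its values and gradients at the data converge almost surely to those of $f_\infty$, and $\|W^{(1)}\|^2/N$ converges to a limit that is at most $Cs^2$. For large $N$, the conditions at the data therefore hold, and
$$K=h\|W^{(1)}\|^2\|W^{(2)}\|_\infty\le Cs^2Tn/\gamma\le C\sqrt{n/p}\,\log^2n.\qquad∎$$

## D. Proof of Theorem 4

**(a) Localized features.** Let $G(x,x')=e^{-s^2\|x-x'\|^2/2}$. Any $x\in\mathbb R^D$ is at distance less than $1/4$ from at most one data point. Hence
$$\sum_iG(x,x_i)\le1+ne^{-s^2/32}\le2.\tag{11}$$
Define $\zeta_i(x)=\operatorname{Re}\mathbb E[e^{-\mathrm iw^Tx_i}\psi(w^Tx)]$. By (9),
$$|\zeta_i(x_j)-1\{i=j\}|\le e^{-s^2/8}+Ce^{s^2/2-T}.\tag{12}$$
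Fourier inversion gives
$$\zeta_i(x)=\frac1{2\pi}\operatorname{Re}\int\hat\psi(\omega)\,G(\omega x,x_i)\,d\omega .$$
Since $|\hat\psi|\le CT|\hat\tau|$, (11) implies that $\sum_i|\zeta_i(x)|\le CT$ for every $x\in\mathbb R^D$.

**(b) The network.** Draw $w_l\sim N(0,s^2I)$ and $b_l$ uniformly from $[-T,T]$, all independently. Put
$$\chi_i(w,b)=2T\operatorname{Re}\frac{e^{\mathrm i(b-w^Tx_i)}}{\hat\tau(1)},\qquad\zeta_i^N(x)=\frac1N\sum_{l=1}^N\chi_i(w_l,b_l)\,\tau(w_l^Tx-b_l).$$
Almost surely, $\zeta_i^N\to\zeta_i$ uniformly on $\mathbb R^D$. To see this, write $\tau(t)=\int1\{t>v\}\tau'(v)\,dv$. The error is then at most $\|\tau'\|_{L^1}$ times the largest sampling error of $\chi_i1_H$ over halfspaces $H$ in $(w,b)$. This tends to zero by the Vapnik–Chervonenkis uniform law of large numbers, because $\chi_i$ is a fixed bounded function.

Fix $b_0$ with $\tau(b_0)\ne0$, and let
$$q(t)=\frac2{\tau(b_0)}\big(\sigma(b_0+t)+\sigma(b_0-t)-2\sigma(b_0)\big),\qquad f(x)=\sum_iy_i\,q(\zeta_i^N(x)).$$
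Then $q(0)=0$, $q(1)=2$ and $|q'(t)|\le C|t|$. The function $f$ is a three-layer network with hidden widths $3N$ and $2n$. By (12), it satisfies $y_jf(x_j)\ge1$ for every $j$ when $N$ is large.

**(c) The curvature bound.** Let $\chi=(\chi_1,\dots,\chi_n)^T$. For $v\in\mathbb R^n$, (11) gives
$$\mathbb E(v^T\chi)^2\le CT^2\sum_{i,j}v_iv_jG(x_i,x_j)\le CT^2\|v\|^2.$$
By the law of large numbers, $\|W^{(1)}\|^2/N\to3s^2$ and $N\|W^{(2)}\|^2\to12\|\mathbb E\chi\chi^T\|$. So, for large $N$,
$$(r^{(1)})^2\le CNs^2,\qquad(r^{(2)})^2\le Cs^2T^2 .$$
The entries of $F^{(2)}$ are $\pm2/\tau(b_0)$. For every $x$, parts (a) and (b) give
$$\|F^{(1)}(x)\|_\infty\le\frac2N\sum_i|q'(\zeta_i^N(x))|\sup|\chi_i|\le\frac{CT^2}N .$$
Hence $K_F\le Cs^2T^2\le C\log^3n$.

Finally, (12) gives $\|\nabla f(x_j)\|\le r^{(2)}\|(q'(\zeta_i^N(x_j)))_i\|\le Cr^{(2)}$. Applying (2) with $\kappa=C\log^3n$ proves the bound on the radius. ∎

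## References

- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. arXiv:2105.12806, 2021.
- T. Entesari, M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.
- T. Entesari, S. Sharifi, M. Fazlyab. Compositional curvature bounds for deep neural networks. ICML, 2024.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- H. Husain, B. Balle. A law of robustness for weight-bounded neural networks. arXiv:2102.08093, 2021.
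- T. Huster, C.-Y. J. Chiang, R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. arXiv:1807.09705, 2018.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
- M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. ICML, 2020.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.
- G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
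- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
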